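# The Limit of Oscillation Regularity in Noisy Phase-Oscillator Networks Has a Logarithmic Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupling makes noisy oscillators more regular. Kori, Kawamura and Masuda found that, on undirected networks, the standard deviation of cycle-to-cycle periods falls as $1/\sqrt N$ until the size $N$ reaches a crossover point $N^*$. For strong coupling $\kappa$ on networks with a spectral gap, they obtained $N^*\propto\kappa$. Their derivation linearizes the phase model and replaces periods by phase increments. We remove both approximations.

First, we prove a lower bound on the variance of the true first-passage periods. It holds for every directed, weighted network with smooth phase-difference coupling and positive mean frequency, at every strength of independent white noise. For single cells whose noise per cycle is at most one, it is optimal up to an absolute constant for all $N$ and $\kappa$.

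Second, we find the variance asymptotically, uniformly in $N$, for identical cells with odd attractive coupling on undirected networks with a spectral gap. Here coupling must dominate noise, the noise per cycle must stay bounded, and the coupling per cycle must not vanish. A vanishing fraction of cells may have to be excluded. The earlier formula is recovered at weak noise, but at fixed noise and strong coupling its plateau is too high by a logarithmic factor. On the all-to-all network the crossover then grows as $\kappa\log\kappa$, with an explicit constant. No network postpones it by more than a constant factor.

## Author Summary

Pacemaker tissues keep time better than their individual cells do, but adding cells eventually stops helping. This saturation has been explained for small fluctuations around a synchronized state. That explanation leaves open whether nonlinear interactions or a better wiring could avoid it. We show that, in the standard phase model with a given coupling strength per cell, they cannot. We also find that very strongly coupled cells can be more regular than the linear theory predicts. A cycle ends when the phase first reaches a threshold, so its timing depends on the largest recent fluctuation, which varies less than a typical one.

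## Introduction

Clay and DeHaan observed that the standard deviation (SD) of inter-beat intervals in clusters of $N$ heart cells decreases roughly as $1/\sqrt N$ [1]. This collective enhancement of precision was later derived for the mean activity of globally coupled oscillators [2].

Kori, Kawamura and Masuda [3] treated single cells and ensembles of $M$ cells on general networks. They expressed the SD through the eigenvalues and eigenvectors of the linearized coupling. For undirected networks their formula shows a crossover from the $1/\sqrt N$ law to a plateau, with $N^*\approx M\kappa\tau$ on the all-to-all network, where $\tau$ is the mean period. Besides linearization, they used the approximation that the variance of a period is proportional to that of a phase increment. They checked this step numerically.

The closest later theories also assume weak noise. Mori and Kori used the same approximation to study the choice of checkpoint [4]. Mori and Mikhailov treated general limit-cycle systems [5], and their theory has been applied to circadian outputs [6]. Hasegawa bounded the phase variance of a linearized, externally forced model by an information flow [7]. Other studies concern long-time phase diffusion [8–10], which is a different quantity from the variance of one period. To our knowledge, none of these gives a bound for the periods of the nonlinear model that is uniform in network size and coupling strength.

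In this paper, we begin with an exact replacement for the phase-increment approximation. We then give a lower bound for all networks with phase-difference coupling (Theorem 1). Next, we give an asymptotic formula for identical, well-synchronized cells on undirected networks with a spectral gap (Theorem 2). For a fixed connected network of this kind, it reduces to the formula of [3] as the noise vanishes. We close with examples and a discussion of the limitations. The proofs are in **Methods**.

## Results

### Theory

We study the phase model of [3], with real-valued phases:

$$
d\phi_i=b_i(\phi)\,dt+\sqrt D\,dW_i,\qquad 
b_i(\phi)=\omega_i+\kappa\sum_{j=1}^N A_{ij}f_{ij}(\phi_j-\phi_i). \tag{1}
$$

Here $D>0$, $\kappa\ge0$, the $W_i$ are independent standard Brownian motions, and the $f_{ij}$ are smooth and $2\pi$-periodic. The weights may be asymmetric or negative. We fix the meaning of $\kappa$ by requiring

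$$
\sum_j|A_{ij}|\,\|f'_{ij}\|_\infty\le1\qquad(1\le i\le N). \tag{2}
$$

We observe the mean phase $\Phi=\zeta\cdot\phi$ of an ensemble $\mathcal M$ of $M$ cells, where $\zeta_i=1/M$ on $\mathcal M$ and $\zeta_i=0$ elsewhere. A single cell corresponds to $M=1$. Throughout, we assume that the mean frequency $\Omega=\lim_{t\to\infty}\Phi(t)/t$ is positive, and we put $\tau=2\pi/\Omega$.

Let $T(x)$ be the first time at which $\Phi$ reaches $x$. As in [3], the periods are $\Delta t^{(k)}=T(2\pi k)-T(2\pi(k-1))$. We define

$$
{\rm SD}^2=\lim_{K\to\infty}\frac1K\sum_{k=1}^K(\Delta t^{(k)}-\tau)^2,\qquad 
\hat\mu=\frac{\Omega^2\,{\rm SD}^2}{D\tau}.
$$

These limits exist almost surely and do not depend on the initial state (Lemma 1). An isolated cell has inverse Gaussian periods and $\hat\mu=1$. Thus $\sqrt{\hat\mu}$ is the normalized coefficient of variation of [3].

The dimensionless number

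$$
\epsilon=\frac{\kappa D}{M\Omega^2}
$$

does not appear in the linear theory, but it controls the results below.

#### The period variance is determined by the running maximum of the phase

Consider the stationary process on the whole time axis. Put $S_t=\sup_{s\le t}\Phi(s)$ and $x_+=\max(x,0)$.

**Proposition.** *For every model (1) with $\Omega>0$,*

$$
{\rm SD}^2=\frac2\Omega\int_0^\tau {\rm E}(S_t-S_0-2\pi)_+\,dt+\frac2\Omega\int_\tau^\infty {\rm E}(2\pi-S_t+S_0)_+\,dt. \tag{3}
$$

The relevant increments are therefore those of $S$, whereas [3] uses those of $\Phi$.

#### No network removes the crossover

Define

$$
\Gamma=\frac1N+\frac{1}{M(1+\kappa\tau)\log(e+\epsilon)}.
$$

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every model (1) satisfying (2) and every ensemble with $\Omega>0$,*

$$
\hat\mu\ \ge\ c\,\min\Big\{\Gamma,\ \frac1{D\tau}\Big\}.
$$

No synchronization, symmetry or weak noise is assumed. If $D\tau\le1$, then $\hat\mu\ge c\Gamma/2$, because $\Gamma\le2$. In that case the $1/\sqrt N$ law can persist only up to sizes of order $M(1+\kappa\tau)\log(e+\epsilon)$.

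#### On networks with a spectral gap, the linear formula needs one correction factor

We now make two assumptions.

* **(A)** All $\omega_i$ equal $\omega>0$. All $f_{ij}$ equal one odd function $f$ with $f'(0)=\|f'\|_\infty=1$ and $f(x)\ge a\sin x$ on $[0,\pi]$ for some $a>0$. An example is $f=\sin$.
* **(B)** The matrix $A$ is symmetric and nonnegative, with row sums at most 1. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ with $\lambda_2\ge g>0$.

Then $\Omega=\omega$ and $\lambda_N\le2$. Let $u^{(n)}$ be orthonormal eigenvectors of $L$ and put $c_n=(\zeta\cdot u^{(n)})^2$, so that $\sum_{n\ge2}c_n=1/M-1/N$. The prediction of [3] for $\hat\mu$ is

$$
\mu=\frac1N+\sum_{n\ge2}c_n\frac{1-e^{-\kappa\lambda_n\tau}}{\kappa\lambda_n\tau}.
$$

Let $X$ be the centered stationary Gaussian process with covariance

$$
{\rm E}[X(0)X(t)]=\sum_{n\ge2}c_n\frac{D}{2\kappa\lambda_n}e^{-\kappa\lambda_n|t|}.
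$$

It is the linearized deviation of $\Phi$ from the network mean. Define

$$
\sigma^2={\rm var}\,X(0),\qquad \Xi=\sup_{s\ge0}\,[X(-s)-\Omega s],\qquad \Psi=\frac{{\rm var}\,\Xi}{\sigma^2}.
$$

**Theorem 2.** *Fix $f$, $g$, $C_0$ and $p>0$. Consider any sequence of models satisfying (A) and (B), of arbitrary sizes $N\ge2$, such that*

$$
\beta:=\kappa/D\to\infty,\qquad D\tau\le C_0,\qquad \kappa\tau\ge1/C_0 .
$$

*For large $\beta$ there is a set of at most $N\beta^{-p}$ exceptional cells, empty if the network is vertex-transitive, with the following property. Uniformly over ensembles that avoid this set and have $M\le\min\{N/2,\beta\}$,*

$$
\hat\mu=(1+o(1))\Big[\frac1N+\Psi\Big(\mu-\frac1N\Big)\Big]. \tag{4}
$$

*Moreover, $\Psi\le C/\log(e+\epsilon)$ with $C$ depending only on $g$, and*

$$
\Psi\to1\quad(\epsilon\to0),\qquad\qquad \Psi\sim\frac{\pi^2}{6\log\epsilon}\quad(\epsilon\to\infty). \tag{5}
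$$

Since $p$ is arbitrary, no cell needs to be excluded when $N$ grows polynomially in $\beta$. This covers the crossover region. For a fixed connected network, fixed $\kappa>0$ and $D\to0$, the theorem gives $\hat\mu\to\mu$.

#### The lower bound is attained up to an absolute constant

**Corollary.** *Fix $N,M,\kappa,D,\tau$ with $D\tau\le1$ and $M\le\max\{1,\kappa/D\}$. The infimum of $\hat\mu$ over all models (1)–(2) with these parameters lies between $c\Gamma$ and $C\Gamma$, where $c,C>0$ are absolute constants.*

### Examples

*All-to-all coupling.* Let $A_{ij}=1/N$ and $f=\sin$, so that $\lambda_n=1$ for $n\ge2$. Fix $D$, $\omega$ and $M$, and let $\kappa\to\infty$. Uniformly in $N\ge2M$, Theorem 2 gives

$$
\hat\mu\sim\frac1N+\Big(\frac1M-\frac1N\Big)\frac{\pi^2}{6\kappa\tau\log\epsilon}.
$$

The two terms are equal at

$$
N^*\sim\frac6{\pi^2}\,M\kappa\tau\,\log\frac{\kappa D}{M\omega^2}.
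$$

In this limit $N^*$ is not proportional to $\kappa$. Also, $\hat\mu/\mu\to0$ whenever $N/\kappa\to\infty$.

*Sparse networks.* Take $f=\sin$ and vertex-transitive graphs of fixed degree $d\ge3$ with a uniform spectral gap and diverging girth, such as those of [11]. Give each link weight $1/d$. For $M=1$, transitivity gives $\sum_{n\ge2}c_n/\lambda_n=N^{-1}\sum_{n\ge2}1/\lambda_n$. The spectral measure converges to that of the $d$-regular tree. Because of the gap, the sum tends to the Green function of the tree at its root, $(d-1)/(d-2)$. For fixed $D,\omega$ and $N,\kappa\to\infty$, we obtain

$$
\hat\mu\sim\frac1N+\frac{d-1}{d-2}\,\frac{\pi^2}{6\kappa\tau\log\epsilon}.
$$

#### Mechanism of the logarithm

Equation (5) has a simple interpretation. The drift needs a time $\sigma/\Omega$ to cover one standard deviation of $X$. During this time $X$ decorrelates about $\kappa\sigma/\Omega$ times, which is of order $\sqrt\epsilon$. For small $\epsilon$, the fluctuation is frozen while the threshold is crossed, and phase increments determine the period. For large $\epsilon$, the largest of many fluctuations triggers the crossing. This maximum follows a Gumbel law, whose variance is smaller by the factor in (5).

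## Discussion

The saturation found in [3] is neither an artifact of linearization nor a consequence of symmetric wiring. Theorem 1 shows that it survives directed links, repulsive interactions, heterogeneity and phase slips. Under the assumptions of Theorem 2, linearization is harmless even for arbitrarily large networks. What fails at strong coupling is the replacement of periods by phase increments.

The phase-model simulations in [3] used $D=10^{-4}$ and $\omega=1$, so that $\epsilon=10^{-4}\kappa/M$. This is small for $\kappa\ll10^4$, and Theorem 2 is consistent with the agreement reported there.

Our results have limits. Theorem 2 does not cover directed networks, unequal frequencies or growing lattices, for which we prove only the lower bound. We do not determine the best constant in Theorem 1. Finally, all statements concern the phase model itself. The logarithmic regime needs strong coupling, for which a phase reduction of a biological model would require separate justification.

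## Methods

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Auxiliary symbols are local to each proof.

### Stationary periods and proof of Eq. (3)

Let $\eta=(\phi_i-\phi_1 \bmod 2\pi)_i$. The law of future increments of $\phi$ depends on the present state only through $\eta$.

**Lemma 1.** *The limit $\Omega$ exists and is deterministic. If $\Omega>0$, there is a law $\nu$ with the following properties.*

1. *If $\Phi(0)=0$ and $\eta(0)\sim\nu$, then $(T(x))_{x\ge0}$ has stationary increments and ${\rm E}_\nu T(x)=x/\Omega$.*
2. *From any initial state, the average of $F(\Delta t^{(k)})$ over $k$ converges almost surely to ${\rm E}_\nu F(T(2\pi))$, for every polynomially bounded measurable $F$.*

*Proof.* Modulo $2\pi$, (1) is an elliptic diffusion on a torus and has a unique, ergodic stationary law. Let $\Omega$ be the stationary mean of $\zeta\cdot b$. Solving the Poisson equation on the torus writes $\Phi(t)-\Phi(0)-\Omega t$ as a bounded term plus a martingale with bounded quadratic variation rate. Hence $\Phi(t)/t\to\Omega$, and the time needed to advance by $2\pi$ has an exponential tail, uniformly in the initial state.

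By the strong Markov property, $\eta(T(x))$ is a homogeneous Markov process in the parameter $x$. Call its kernels $P_x$. The probability that $\eta(T(2\pi))$ lies in a given set is, as a function of the starting point, nonnegative and harmonic for the generator of (1) in $\{\Phi<2\pi\}$. Every $\eta$ has a representative in a fixed compact subset of $\{\Phi=0\}$. Harnack's inequality therefore gives $P_{2\pi}(\eta,\cdot)\ge c'P_{2\pi}(\eta',\cdot)$ for all $\eta,\eta'$, with $c'>0$ depending on the model.

This is Doeblin's condition. It gives a unique invariant law $\nu$ and the law of large numbers for the chain $(\eta(T(2\pi k)),\Delta t^{(k)})$. Since $P_x$ commutes with $P_{2\pi}$, uniqueness gives $\nu P_x=\nu$. Thus $T$ has stationary increments and ${\rm E}_\nu T(x)$ is linear. Its slope is $\lim T(x)/x=1/\Omega$. ∎

*Proof of the Proposition.* The argument is a continuous version of the Palm–Khinchin relation between counts and intervals. Fix $t>0$ and consider the planar set

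$$
\{(s,x):T(x+2\pi)-t\le s<T(x)\}=\{(s,x):S_s<x\le S_{s+t}-2\pi\}.
$$

Its section at fixed $x$ has length $(t-T(x+2\pi)+T(x))_+$. Its section at fixed $s$ has length $(S_{s+t}-S_s-2\pi)_+$. The part with $0\le s\le R$ contains the part with $S_t<x\le S_R$, and is contained in the part with $S_0<x\le S_{R+t}$.

Divide the areas by $R$ and let $R\to\infty$. Use the ergodic theorem in $s$, and Lemma 1 for each value of $x$ modulo $2\pi$. Since $S_R/R\to\Omega$, we get

$$
{\rm E}(S_t-S_0-2\pi)_+=\Omega\,{\rm E}_\nu(t-T(2\pi))_+ .
$$

We also have ${\rm E}(S_t-S_0)=\Omega t$, so that ${\rm E}(2\pi-S_t+S_0)_+=\Omega\,{\rm E}_\nu(T(2\pi)-t)_+$. Equation (3) now follows by putting $z=T(2\pi)$ in

$$
(z-\tau)^2=2\int_0^\tau(t-z)_+dt+2\int_\tau^\infty(z-t)_+dt\qquad(z\ge0).\qquad∎
$$

### Proof of Theorem 1

In this subsection $c$ and $C$ are absolute positive constants. Bounding fluctuations from below by a small change of measure is a known method [12]. Inequality (6) is the standard coupling by change of measure [13]. The logarithm is analogous to the one in anti-concentration bounds for Gaussian maxima [14].

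Put $\ell=\min\{1/\kappa,\tau/4\}$ and $\sigma_0^2=D\ell/M$.

**Lemma 2.** *Start (1) from any state at time $\tau/2$. Let $I\subset[3\tau/4,\infty)$ be a compact interval with ${\rm P}(\max_I\Phi\ge x)\ge3/4$.*

*(a) If $0<y\le\sqrt{D\tau/N}$, then ${\rm P}(\max_I\Phi\ge x+y)\ge c$.*

*(b) If $0<s\le1$ and $0<y\le\sigma_0\sqrt s$, then ${\rm P}(\max_I\Phi\ge x+y)\ge c\,(1+|I|/\ell)^{-s}$.*

*Proof.* Suppose that $\tilde\phi$ starts at the same point as $\phi$ and solves (1) with $dW$ replaced by $dW+\alpha\,dt$. Assume that $\alpha$ is adapted, that $\int|\alpha|^2dt\le K$ for a constant $K$, and that $\tilde\Phi=\Phi+y$ on an interval $I'$.

By Girsanov's theorem there is a measure ${\rm Q}$ under which $\tilde\phi$ has the original law of $\phi$. It satisfies ${\rm E_Q}(d{\rm P}/d{\rm Q})^r\le e^{r(r-1)K/2}$ for $r>1$. Hölder's inequality with $r=1+1/s$ gives, for $0<s\le1$,

$$
{\rm P}(\max_{I'}\Phi\ge x+y)={\rm Q}(\max_{I'}\Phi\ge x)\ge e^{-K/s}\,{\rm P}(\max_{I'}\Phi\ge x)^{1+s}. \tag{6}
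$$

(a) Add to every phase the function that rises linearly from 0 to $y$ on $[\tau/2,3\tau/4]$ and then stays constant. The drift $b$ is unchanged, so $K=4Ny^2/(D\tau)\le4$. Apply (6) with $s=1$.

(b) Let $t_j=\min I+j\ell$. Cover $I$ by the intervals $I_j=I\cap[t_j,t_{j+1}]$ for $0\le j<n$, with $n\le1+|I|/\ell$. Put

$$
\mathcal E_j=\{\max_{I_j}\Phi\ge x\},\qquad \mathcal E_j'=\{\max_{I_j}\Phi\ge x+y\}.
$$

Let $q_j$ and $q_j'$ be their probabilities given the history up to time $t_{j-1}\ge\tau/2$.

To compare these, let $h$ rise linearly from 0 to $y$ on $[t_{j-1},t_j]$ and then stay constant. Starting at $t_{j-1}$, set $\tilde\phi_i=\phi_i+h$ for $i\in\mathcal M$. Let the other $\tilde\phi_i$ solve their equations in (1), with drift $b_i(\tilde\phi)$ and unchanged noise.

By (2), $b$ is $2\kappa$-Lipschitz in the maximum norm. Gronwall's inequality gives $|\tilde\phi-\phi|_\infty\le e^4y$ on $[t_{j-1},t_{j+1}]$. We have $\alpha_i=0$ outside $\mathcal M$, while on $\mathcal M$

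$$
\sqrt D\,|\alpha_i|=|\dot h+b_i(\phi)-b_i(\tilde\phi)|\le Cy/\ell .
$$

Thus $K\le Cy^2/\sigma_0^2\le Cs$, and (6) gives $q_j'\ge cq_j^{1+s}$. In particular,

$$
q'_j\ge cn^{-s}\Big(q_j-\frac1{8n}\Big).
$$

For one parity of $j$, the union of the $\mathcal E_j$ has probability at least $3/8$. Keep only these indices. Let $\mathcal H_j$ be the event that no earlier $\mathcal E_k$ of this parity occurs; it is determined by time $t_{j-1}$. The events $\mathcal H_j\cap\mathcal E_j'$ are disjoint because $\mathcal E_j'\subset\mathcal E_j$. Hence

$$
{\rm P}\Big(\bigcup_j\mathcal E'_j\Big)\ge\sum_j{\rm E}[1_{\mathcal H_j}q_j']\ge cn^{-s}\Big({\rm P}\Big(\bigcup_j\mathcal E_j\Big)-\frac18\Big)\ge\frac c4n^{-s}.\qquad∎
$$

*Proof of Theorem 1.* Work under ${\rm P}_\nu$, write $\delta={\rm SD}$, and let $0<y\le2\pi$. Let $\mathcal F$ be the history up to time $\tau/2$. Define the nonnegative $\mathcal F$-measurable variables $G,v,w$ by

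$$
G=\min\{T(y),\tau/2\},\qquad v^2={\rm E}[(T(2\pi)-\tau)^2\mid\mathcal F],
$$
$$
w^2={\rm E}[(T(2\pi+y)-T(y)-\tau)^2\mid\mathcal F].
$$

By Lemma 1, ${\rm E}v^2={\rm E}w^2=\delta^2$. Since $T(y)\le T(2\pi)$, we have $T(y)\le2G+|T(2\pi)-\tau|$. Taking expectations gives

$$
y/\Omega\le2\,{\rm E}G+\delta. \tag{7}
$$

If $v>\tau/8$, then $G\le4v$. Otherwise put $I=[\tau-2v,\tau+2v]$. Chebyshev's inequality gives ${\rm P}(T(2\pi)\in I\mid\mathcal F)\ge3/4$, so Lemma 2 applies conditionally with $x=2\pi$.

Let $\rho={\rm P}(\max_I\Phi\ge2\pi+y\mid\mathcal F)$. On this event $T(2\pi+y)\le\tau+2v$, so the period starting at level $y$ falls short of $\tau$ by at least $G-2v$. Therefore $w^2\ge\rho\,(G-2v)_+^2$. Setting $\rho=1$ when $v>\tau/8$, we have in all cases

$$
G\le4v+w/\sqrt\rho. \tag{8}
$$

First take $y=\min\{2\pi,\sqrt{D\tau/N}\}$. Lemma 2(a) gives $\rho\ge c$. By (7) and (8),

$$
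\Omega^2\delta^2\ge c\min\{1,D\tau/N\}. \tag{9}
$$

In particular $\delta>0$.

Next take $s=1/\log(e+\delta/\ell)$ and $y=\min\{2\pi,\sigma_0\sqrt s\}$. We have

$$
(1+4v/\ell)^s\le[(e+\delta/\ell)(1+4v/\delta)]^s\le e\,(1+4v/\delta).
$$

Lemma 2(b) therefore gives $\rho^{-1/2}\le C(1+v/\delta)$. Since ${\rm E}[vw]\le\delta^2$, (7) and (8) again give $y\le C\Omega\delta$. We claim that

$$
\Omega^2\delta^2\ge c\min\{1,\sigma_0^2/\log(e+\epsilon)\}. \tag{10}
$$

This is clear if $\Omega\delta\ge\min\{1,\sigma_0\}$. Otherwise $\delta/\ell\le1$ when $\ell=\tau/4$, and $\delta/\ell\le\sqrt\epsilon$ when $\ell=1/\kappa$. In both cases $1/s\le2\log(e+\epsilon)$, and (10) follows.

Finally, $\ell\ge\tau/(4(1+\kappa\tau))$. Adding (9) and (10) proves the theorem. ∎

### Setting for Theorem 2

Choose the time unit so that $\kappa=1$. Then

$$
D=1/\beta,\qquad 1/C_0\le\tau\le C_0\beta,\qquad \sigma^2\asymp D/M,\qquad \epsilon\asymp\sigma^2/\Omega^2\le C\beta .
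$$

From now on, constants depend only on $f,g,C_0,p$ and the moment order $q\ge2$. We take $\beta$ large, and we call a quantity *negligible* if it is $O(\beta^{-k})$ for every $k$.

Put $\theta_i=\phi_i-\omega t$. Modulo $2\pi$, this is a reversible diffusion with stationary density proportional to $e^{-2\beta H}$, where

$$
H(x)=\sum_{i<j}A_{ij}V(x_i-x_j),\qquad V(x)=\int_0^xf .
$$

We use its stationary version. Let $\Pi$ be the orthogonal projection onto vectors of zero sum, and set

$$
\Theta=\zeta\cdot\theta,\qquad B=\frac1N\sum_i\theta_i,\qquad 
\xi(t)=\sqrt D\int_{-\infty}^te^{-(t-s)L}\,\Pi\,dW(s),\qquad X=\zeta\cdot\xi .
$$

This $X$ has the covariance stated in Results. The coupling terms cancel in the sum over all cells. Hence $B$ has Brownian increments with variance rate $D/N$, independent of $\xi$.

The process $\xi$ is a reversible Markov process with spectral gap at least $g$. If $F$ depends on its past and $F'$ on its future, separated by a time $r$, then

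$$
|{\rm cov}(F,F')|\le e^{-gr}\|F\|_2\|F'\|_2. \tag{11}
$$

For $U\in\{\Theta,B,X,B+X\}$ and a time $t$, define

$$
Y_t[U]=\sup_{s\ge0}[U(t-s)-\Omega s],\qquad O_U(h)=\sup_{0\le s\le h}|U(t-s)-U(t)|,
$$
$$
s_U=\sup\{s\ge0:|U(t-s)-U(t)|\ge\Omega s/2\}.
$$

Then $S_t=\Omega t+Y_t[\Theta]$ and $\Xi=Y_0[X]$. The supremum in $Y_t[U]$ is attained in $[0,s_U]$. For $U=B+X$ it is also attained in $[0,\max(s_B,s_X)]$.

Put $D_B=D/N$, and $D_U=D/M$ in the other three cases. We claim that

$$
\|O_U(h)\|_q\le C\sqrt{D_Uh},\qquad \|s_U\|_q\le \frac{CD_U}{\Omega^2},\qquad \|Y_t[U]-U(t)\|_q\le \frac{CD_U}{\Omega}. \tag{12}
$$

The first bound uses the forward–backward decomposition of Lyons and Zheng [15]. The reversed path $\theta(h-s)$ solves the same equation as $\theta$, with another Brownian motion $\hat W$. Subtracting the two equations cancels the drift:

$$
2(\theta(s)-\theta(0))=\sqrt D\,[W(s)-W(0)-\hat W(h)+\hat W(h-s)],\qquad0\le s\le h .
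$$

Doob's inequality gives the first bound for $\Theta$, which also confirms that $\Omega=\omega$. The same argument applies to $\xi$, and $B$ is Brownian.

The other two bounds follow from the first, used with a larger moment order, and from

$$
{\rm P}(s_U>h)\le\sum_{j\ge0}{\rm P}\big(O_U(2^{j+1}h)\ge2^{j-1}\Omega h\big), \tag{13}
$$
$$
{\rm P}(Y_t[U]-U(t)>\Omega h)\le{\rm P}(s_U>h)+{\rm P}(O_U(h)>\Omega h).
$$

Indeed, both right-hand sides are at most $C(D_U/(\Omega^2h))^{q/2}$ for every $q$.

For $X$ we also have

$$
\Big\|\sup_{[0,h]}|X|\Big\|_q\le C\sigma(1+h)^{1/q},\qquad \|s_X\|_q\le C\tau\beta^{-1/4}. \tag{14}
$$

The first bound follows from (12) and stationarity, by summing $q$th moments over unit intervals. Inserting it into (13) gives ${\rm P}(s_X>h)\le C(1+h)(\sigma\tau/h)^q$. For $h=z\tau\beta^{-1/4}$ with $z\ge1$ and any $q\ge4$, this is at most $Cz^{1-q}$. The second bound follows.

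### Synchrony in the stationary state

Let $d$ denote distance on the circle, and put $r_0=\beta^{-9/20}$. The proof of the next lemma is a level-set iteration in the style of De Giorgi.

**Lemma 3.** *For every $q\ge2$, $\;N^{-2}\sum_{i,j}{\rm E}\,d(\theta_i,\theta_j)^q\le Cr_0^q$.*

*Proof.* We use two elementary facts. By (B), for real or complex $z_i$ with mean $\bar z$,

$$
\sum_{i<j}A_{ij}|z_i-z_j|^2\ge g\sum_i|z_i-\bar z|^2. \tag{15}
$$

By (A), for $0\le s'\le s\le\pi$,

$$
V(s)-V(s')\ge a(\cos s'-\cos s)\ge2a\sin^2\frac{s-s'}2\ge c(s-s')^2. \tag{16}
$$

For $x\in(-\pi,\pi]^N$, let $n_r(x)$ count the indices with $|x_i|>r$. Put $\mathcal G=\{n_{r_0}\le N/4\}$. Let ${\rm E}_{\mathcal G}$ denote the stationary expectation conditioned on $\mathcal G$, and let $\Lambda(r)=\log{\rm E}_{\mathcal G}\,\beta^{n_r}$.

*Folding the circle.* For $2r_0\le r\le1$, define

$$
u(x)=(|x|-r)_+,\qquad 
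\chi(x)=\begin{cases}x,&|x|\le r,\\ {\rm sgn}(x)\,r\,\dfrac{\pi-|x|}{\pi-r},&|x|>r.\end{cases}
$$

Both are continuous on the circle, and $|\chi'|+|u'|/2\le1$ almost everywhere. Hence

$$
|\chi(x)-\chi(x')|\le d(x,x')-|u(x)-u(x')|/2 .
$$

Applied to every coordinate, $\chi$ maps $\mathcal G$ into itself. On $\mathcal G$, at most $N/4$ of the numbers $u_i=u(x_i)$ are nonzero, so $\sum(u_i-\bar u)^2\ge\frac34\sum u_i^2$. By (15) and (16), there is $c_1>0$ such that

$$
H(x)-H(\chi x)\ge c_1\sum_iu_i^2\qquad(x\in\mathcal G).
$$

Changing variables to $y=\chi x$ gives

$$
\int_{\mathcal G}e^{c_1\beta\sum u_i^2-2\beta H(x)}dx\le\int_{\mathcal G\cap[-r,r]^N}e^{-2\beta H(y)}\prod_iw(y_i)\,dy,
$$

where the two preimages of each coordinate contribute

$$
w(y)=1+\frac{\pi-r}r\exp\!\big[-c_1\beta(\pi-r)^2(1-|y|/r)^2\big].
$$

We have $w\le\pi/r\le\beta$ everywhere, and $w\le1+\beta e^{-c_1\beta}$ for $|y|\le r/2$. Also $\sum u_i^2\ge r^2n_{2r}$. Therefore

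$$
\log{\rm E}_{\mathcal G}\,e^{c_1\beta r^2n_{2r}}\le\Lambda(r/2)+N\beta e^{-c_1\beta}.
$$

Since $\log\beta/(c_1\beta r^2)\le\beta^{-1/20}$, Jensen's inequality gives

$$
\Lambda(2r)\le\beta^{-1/20}\big[\Lambda(r/2)+N\beta e^{-c_1\beta}\big].
$$

Start from $\Lambda(r_0)\le N\log\beta$ and iterate a fixed number $k$ of times. Another use of Jensen's inequality gives ${\rm E}_{\mathcal G}\,n_{4^kr_0}\le C_kN\beta^{-k/20}$. Consequently, the rotation-invariant function

$$
F(x)=\Big(N^{-2}\sum_{i,j}d(x_i,x_j)^q-(2\cdot4^kr_0)^q\Big)_+
$$

satisfies ${\rm E}_{\mathcal G}F\le C_k\beta^{-k/20}$.

*Removing the conditioning.* Let $\mathcal G^*$ be the event that at least $3N/4$ phases lie within $r_0/2$ of some point. A uniform random rotation takes any configuration in $\mathcal G^*$ into $\mathcal G$ with probability at least $r_0/(2\pi)$. Rotation invariance gives ${\rm E}[F1_{\mathcal G^*}]\le(2\pi/r_0){\rm E}_{\mathcal G}F$. This is at most $Cr_0^q$ if we choose $k=\lceil9(q+1)\rceil$.

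Outside $\mathcal G^*$, each phase is farther than $r_0/2$ from more than $N/4$ others. Applying (15) to the corresponding points of the unit circle, and using (16), gives $H\ge cNr_0^2$. The normalizing integral of $e^{-2\beta H}$ is at least $(c\beta^{-1/2})^N$, as one sees by restricting to $|x_i|\le\beta^{-1/2}$. So the complement of $\mathcal G^*$ has probability at most $(C\beta^{1/2}e^{-c\beta^{1/10}})^N$, which is negligible uniformly in $N$. ∎

### Error of the linearization

Put $z=\Pi\theta-\xi$, so that $\Theta=B+X+\zeta\cdot z$. We are free to shift each $\theta_i$ by a multiple of $2\pi$. Choose an independent, uniformly random cell $J$, and arrange that $|\theta_i-\theta_J|\le\pi$ at time $t_0=-2\beta^2$.

**Lemma 4.** *All but at most $N\beta^{-p}$ cells satisfy*

$$
\Big\|\sup_{|t|\le\beta^2}|z_i(t)|\Big\|_{12}\le\beta^{-6/5}.
$$

*On a vertex-transitive network, all cells do.*

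The cells that violate this bound form the exceptional set of Theorem 2.

*Proof.* For random variables indexed by pairs, write $\langle F\rangle=N^{-1}\sum_{i,j}A_{ij}{\rm E}F_{ij}$. Put $d_{ij}=d(\theta_i,\theta_j)$. We have $d_{ij}\le d_{iJ}+d_{jJ}$ at all times, and $|\theta_i-\theta_j|\le d_{iJ}+d_{jJ}$ at time $t_0$. Lemma 3 and the bound on row sums give, for every $q$,

$$
\langle d_{ij}(t)^q\rangle\le Cr_0^q,\qquad \langle|\theta_i(t_0)-\theta_j(t_0)|^q\rangle\le Cr_0^q .
$$

Let $\mathcal B_{ij}$ be the event that $|\theta_i-\theta_j|\ge1$ at some time in $[t_0,\beta^2]$. Divide this interval into $O(\beta^2)$ steps, so short that the drift changes a phase difference by at most $1/4$ per step. If $\mathcal B_{ij}$ occurs, then one of the following holds:

* $|\theta_i-\theta_j|\ge1$ at time $t_0$;
* $d_{ij}\ge1/2$ at the start of some step;
* $\sqrt D(W_i-W_j)$ moves by at least $1/4$ within some step.

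The moment bounds and the Gaussian tail show that $\langle1_{\mathcal B}\rangle$ is negligible. Since the drift is bounded, we also have $\|\theta_i(t)-\theta_j(t)\|_{2q}\le C\beta^2$ on this interval.

The remainder of the linearization is

$$
R_i=\sum_jA_{ij}[f(\theta_j-\theta_i)-(\theta_j-\theta_i)].
$$

It has zero sum, and $\dot z=-Lz+R$. For random vectors put $|z|_q=(N^{-1}\sum_i{\rm E}|z_i|^q)^{1/q}$. Off $\mathcal B_{ij}$, the bracket in $R_i$ is at most $Cd_{ij}^3$ in absolute value. On $\mathcal B_{ij}$, we use the Cauchy–Schwarz inequality. Jensen's inequality then gives $|R(t)|_q\le Cr_0^3$ on $[t_0,\beta^2]$.

The operator $e^{-tL}\Pi$ has norm at most $e^{-gt}$ on $\ell^2$ and at most 2 on $\ell^\infty$. By Riesz–Thorin interpolation, its norm on $\ell^q$ is at most $2e^{-2gt/q}$. Also $|z(t_0)|_q\le C$, and $L$ has norm at most 2 on $\ell^q$. Duhamel's formula gives

$$
|z(t)|_q+|\dot z(t)|_q\le Cr_0^3\qquad(|t|\le\beta^2).
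$$

Integrating the derivative of $|z_i|^q$ and using Hölder's inequality, we obtain

$$
\frac1N\sum_i{\rm E}\sup_{|t|\le\beta^2}|z_i(t)|^q\le C\beta^2r_0^{3q}.
$$

For $q\ge12$, Markov's inequality bounds the fraction of exceptional cells by $C\beta^{2-3q/20}$. This is below $\beta^{-p}$ if $q$ is large. On a vertex-transitive network all $z_i$ have the same law, so the fraction is 0 or 1, and hence 0. ∎

### Calculation of Eq. (5)

Gumbel limits for a fixed stationary Gaussian process are classical [16], and the case of a small linear trend is close to [17]. We need convergence of moments, uniformly over networks, so we give a proof.

We use two standard facts. Let $F$ be the almost surely finite supremum of a continuous Gaussian process with arbitrary mean and variances at most 1. Let $m_F$ be a median of $F$, and let $\mathcal N$ be the standard normal distribution function.

* Borell [18]: ${\rm P}(\pm(F-m_F)>y)\le1-\mathcal N(y)$ for $y\ge0$.
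* Ehrhard [19]: the function $x\mapsto\mathcal N^{-1}({\rm P}(F\le x))$ is concave.

**Lemma 5.** *Equation (5) holds, and $\|\Xi-{\rm E}\Xi\|_q\le C\sigma/\sqrt{\log(e+\epsilon)}$ with $C$ depending only on $g$ and $q$.*

*Proof.* Borell's inequality gives the moment bound when $\epsilon$ is bounded. By (12),

$$
\|\Xi-X(0)\|_q\le C\sigma\sqrt\epsilon, \tag{17}
$$

so $\Psi\to1$ as $\epsilon\to0$.

It remains to treat an arbitrary sequence with $\epsilon\to\infty$. Divide $X$ and $\Xi$ by $\sigma$ and reverse time. Then $\Xi=\sup_{s\ge0}[X(s)-vs]$ with $v=\Omega/\sigma\asymp\epsilon^{-1/2}$. Put $u=\sqrt{2\log(1/v)}$, so that $u^2\sim\log\epsilon$.

*One long interval.* Write

$$
Q(x)={\rm P}\Big(\max_{[0,u^4]}X>x\Big)=1-\mathcal N(h(x)).
$$

By the first bound in (14) with $q=8$, a median $m_0$ of this maximum is $O(u^{1/2})$. For $x\ge m_0$ we have $x-m_0\le h(x)\le x$, and $h$ is concave. Hence $1\le h'(x)\le x/(x-m_0)$ for almost every $x>m_0$. The normal tail asymptotics give, uniformly for $x\ge u/2$,

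$$
\log Q(x)=-(1+o(1))\frac{x^2}2,\qquad (\log Q)'(x)=-(1+o(1))\,x\quad\text{a.e.} \tag{18}
$$

*One short interval.* Let $Q_0(x)={\rm P}(\max_{[0,u^3]}X>x)$. A long interval contains $k=\lfloor u/2\rfloor$ short ones separated by gaps of length $u^3$. By Bonferroni's inequality and (11), for $x\ge u/2$,

$$
Q\ge kQ_0-k^2(Q_0^2+e^{-gu^3}Q_0)\ge kQ_0/2 .
$$

The last step uses $Q_0\le Q\le e^{-cu^2}$. Thus $Q_0=o(Q)$ uniformly in this range.

*The half-line.* Partition $[0,\infty)$ into alternating long and short intervals. Put $\Delta=v(u^4+u^3)$. On the $j$th pair, counted from zero, $j\Delta\le vs\le(j+1)\Delta$. Since $u\Delta\to0$, (18) gives

$$
\Sigma(x):=\sum_{j\ge0}Q(x+j\Delta)=(1+o(1))\frac{Q(x)}{x\Delta}
$$

uniformly on $[u/2,2u]$. Because $\log(1/\Delta)\sim u^2/2$, there is $m\sim u$ with $\Sigma(m)=1$. By (18), $\Sigma(m+y/u)\to e^{-y}$ for each fixed $y$, and $\Sigma(m+y/u)\le e^{-y/2}$ for all $y\ge0$.

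Fix $y$ and put $x=m+y/u$ and $n=\lceil1/\Delta\rceil$. The short intervals contribute $o(1)$ to ${\rm P}(\Xi>x)$. The long intervals with $j\ge n$ contribute at most $\Sigma(x+1)=o(1)$. By (11), treating the first $n$ long intervals as independent causes an error of at most $ne^{-gu^3}=o(1)$. Therefore

$$
\prod_{j<n}[1-Q(x+j\Delta)]-o(1)\le{\rm P}(\Xi\le x)\le\prod_{j<n}[1-Q(x+(j+1)\Delta)]+o(1).
$$

Both products tend to $\exp(-e^{-y})$. So $u(\Xi-m)$ converges in law to the Gumbel distribution, whose variance is $\pi^2/6$.

*Moments.* A union bound gives ${\rm P}(u(\Xi-m)>y)\le2e^{-y/2}$ for $y\ge0$. For the lower tail, the function $y\mapsto\mathcal N^{-1}({\rm P}(u(\Xi-m)\le y))$ is concave, and its values at 0 and 1 converge to distinct finite limits. It is therefore at most $C-c|y|$ for $y<0$. All moments of $u(\Xi-m)$ converge, which proves both claims. ∎

### Proof of Theorem 2

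By Lemma 5, only (4) remains to be proved. Choose any admissible ensemble in each model, and put

$$
\varsigma^2=\frac{D\tau}N+\frac{\sigma^2}{\log(e+\epsilon)},\qquad 
\mathcal V=D\tau\Big[\frac1N+\Psi\Big(\mu-\frac1N\Big)\Big].
$$

Since $M\le\beta$ and $\epsilon\le C\beta$, we have $c/(\beta\sqrt{\log\beta})\le\varsigma\le C$. Theorem 1 gives $\Omega^2{\rm SD}^2\ge c\varsigma^2$. It is therefore enough to prove

$$
\Omega^2{\rm SD}^2=\mathcal V+o(\varsigma^2), \tag{19}
$$

and we may pass to subsequences to do so.

*Approximating the running maximum.* Let $0\le t\le\beta^2$. By (12) and $D/\Omega^2\le C\beta$, every $s_U$ is at most $\beta^2$ except on an event of negligible probability. The last bound in (12) and the Cauchy–Schwarz inequality control the contribution of that event. Lemma 4 and (14) then give

$$
\|Y_t[\Theta]-Y_t[B+X]\|_{12}\le C\beta^{-6/5}=o(\varsigma),\qquad 
\|Y_t[B+X]-Y_t[B]\|_{12}\le C\beta^{-1/3}. \tag{20}
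$$

Next, $|Y_t[B+X]-B(t)-Y_t[X]|\le O_B(\max(s_B,s_X))$. By Brownian scaling, for all $h\ge0$,

$$
O_B(h)\le K\sqrt{D\tau/N}\,\big[(h/\tau)^{1/4}+h/\tau\big],
$$

where $K$ has a fixed law with all moments finite. Equations (12) and (14) and Hölder's inequality give

$$
\|Y_t[B+X]-B(t)-Y_t[X]\|_{12}\le C\varsigma\,(D\tau/N+\beta^{-1/4})^{1/4}. \tag{21}
$$

*Rescaling Eq. (3).* Put $Z_t=Y_t[\Theta]-Y_0[\Theta]=S_t-S_0-\Omega t$. With $t=\tau+\varsigma r/\Omega$, Eq. (3) becomes

$$
\frac{\Omega^2{\rm SD}^2}{\varsigma^2}=2\int_{-2\pi/\varsigma}^0{\rm E}\Big(\frac{Z_t}\varsigma+r\Big)_+dr+2\int_0^\infty{\rm E}\Big(-\frac{Z_t}\varsigma-r\Big)_+dr. \tag{22}
$$

For $t\le2\tau$, (20), (21) and Lemma 5 give $\|Z_t\|_{12}\le C\varsigma$. For $t\ge2\tau$, stationarity of increments gives $\|Z_t\|_{12}\le C\varsigma t/\tau$, while (12) gives $\|Z_t\|_{12}\le C\sqrt{t/\tau}$. In this second range $t/\tau\le C\varsigma r$, so

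$$
\|Z_t/\varsigma\|_{12}\le C\min\{\varsigma r,\sqrt{r/\varsigma}\}\le Cr^{2/3}.
$$

Thus $\|Z_t/\varsigma\|_{12}\le C(1+|r|)^{2/3}$ throughout. Since $(|x|-|r|)_+\le|x|^{12}/|r|^{11}$, the integrands in (22) are at most $C(1+|r|)^{-3}$. Dominated convergence allows us to take limits at fixed $r$.

*Case 1: $D\tau/N$ has a positive limit.* Then $\varsigma\asymp1$. By (20), we may replace $Z_t$ in (22) by $Y_t[B]-Y_0[B]$, which satisfies the same domination. The result is formula (3) for an isolated cell with noise strength $D/N$. Hence $\Omega^2{\rm SD}^2=D\tau/N+o(1)$. Also $D\tau(\mu-1/N)\le2\sigma^2\to0$, and (19) follows.

*Case 2: $D\tau/N\to0$.* Then $\varsigma\to0$, and $t/\tau\to1$ for fixed $r$. By (20) and (21), in $L^{12}$,

$$
Z_t=B(t)-B(0)+Y_t[X]-Y_0[X]+o(\varsigma). \tag{23}
$$

We show that, along a subsequence, $Z_t/\varsigma$ converges in law to a variable $Z$ that does not depend on $r$ and satisfies ${\rm E}Z^2=\lim\mathcal V/\varsigma^2$. The right-hand side of (22) then tends to ${\rm E}(Z_+)^2+{\rm E}((-Z)_+)^2={\rm E}Z^2$, which is (19).

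Suppose first that $\tau$ is bounded. Then $\epsilon\to0$ and $\Psi\to1$. By (17), we may replace $Y_t[X]$ and $Y_0[X]$ in (23) by $X(t)$ and $X(0)$. The resulting variable is centered Gaussian. Its variance is an increasing concave function of $t$ that vanishes at 0 and equals $D\tau\mu$ at $\tau$. It is therefore $(1+o(1))\mathcal V$, as required.

Suppose instead that $\tau\to\infty$. By (14), with probability tending to one, $Y_t[X]$ equals the supremum over $s\le\tau/2$. By (11), $Y_t[X]$ and $Y_0[X]$ are asymptotically independent. Each has the law of $\Xi$, and both are independent of the increment of $B$. By Lemma 5, along a subsequence, $(\Xi-{\rm E}\Xi)/\varsigma$ converges in law with all moments, and $D\tau/(N\varsigma^2)$ converges. So $Z$ exists, and

$$
{\rm E}Z^2=\lim\frac{D\tau/N+2\Psi\sigma^2}{\varsigma^2}.
$$

Finally, $D\tau(\mu-1/N)=2\sigma^2(1+O(e^{-g\tau}))$, so this limit equals $\lim\mathcal V/\varsigma^2$. ∎

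### Proof of the Corollary

We return to the original time unit. The lower bound is Theorem 1.

For the upper bound, let $K_0>1$ be a large absolute constant. If $M>N/2$ or $\kappa\tau\le K_0$, take identical uncoupled cells. Then $\hat\mu=1/M\le C\Gamma$, where in the second case we use $\epsilon\le\kappa\tau$.

Otherwise $\beta\ge\kappa\tau>K_0$ and $M\le\min\{N/2,\beta\}$. Take the all-to-all network with $f=\sin$. Theorem 2 holds along every sequence, so for $K_0$ large enough,

$$
\hat\mu\le2\Big[\frac1N+\frac{\Psi}{M\kappa\tau}\Big]\le C\Gamma.\qquad∎
$$
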